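# Passive Learning of Small Deterministic Büchi Automata: The Price of Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a passive learner needs if it must return a smallest, or nearly smallest, deterministic Büchi automaton (DBA, with acceptance on transitions) that is consistent with its sample. Without this requirement, Bohn and Löding showed that polynomial data suffice for the languages having a DBA with at most $k$ pairwise equivalent states, for each fixed $k$. For learners returning a smallest consistent DBA, we prove that this remains true exactly for $k\le 2$. For each fixed $k\ge3$ and each fixed alphabet with at least two letters, the worst-case number of examples is $2^{\Theta(n)}$, where $n$ is the size of a minimal DBA for the target.

Allowing a factor $1+\varepsilon$ in the output size reduces the data to quasi-polynomial for fixed $k$ and $\varepsilon$. However, every constant factor requires $n^{k^{1-o(1)}}$ examples for large $k$, over alphabets of size $O(k)$. It requires $2^{\Omega(n/\log^2 n)}$ examples over three letters if $k$ is unrestricted. The lower bounds hold for learners of arbitrary running time, and the upper bounds concern only the data.

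**2012 ACM Subject Classification** Theory of computation → Automata over infinite objects

**Keywords and phrases** deterministic Büchi automata, characteristic samples, smallest consistent automata, lower bounds

## 1 Introduction

There are two classical ways of making precise that an automaton generalizes well from positive and negative examples. The first asks for a smallest automaton that is consistent with the examples. For DFAs this task is NP-hard [10], even approximately [18], but it is the standard objective of learners based on SAT solving [13, 8]. The second is learning in the limit from polynomial data [10]: each target language should have a characteristic sample of polynomial size, whose presence in the input guarantees a correct output. For DFAs the two requirements are compatible. A sample that separates all Myhill/Nerode classes is small, and it excludes every DFA with too few states.

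For automata on infinite words, the right congruence does not determine the states. The learners of [2, 3] need only polynomial data for languages whose automata have one state per class. Bohn and Löding [4] gave a polynomial-time learner for all languages of deterministic Büchi automata (DBA). For each fixed $k$, it needs only polynomial data on the class $k$-IRC(DBA) of languages having a DBA with at most $k$ states per class [4, Theorem 15]. They later extended the approach to parity automata [5]. Löding and Walukiewicz [16] obtained polynomial time and data for all co-Büchi languages by using history-deterministic automata as output. None of these results compares the output with a smallest automaton consistent with the given sample.

In this paper we ask how far the results of [4] can be strengthened by such a guarantee. Call a learner *$\rho$-minimal* if it always returns a consistent DBA that is at most $\rho$ times as large as a smallest one. With $n$ the size of a minimal DBA for the target, we prove the following worst-case bounds on characteristic samples.

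- For $\rho=1$, polynomial data suffice on 2-IRC(DBA). For each fixed $k\ge3$, the optimal bound on $k$-IRC(DBA) is $2^{\Theta(n)}$, already over two letters (Theorem 10).
- For $\rho=1+\varepsilon$ and fixed $k$, data of size $2^{O(\varepsilon^{-1}\log^{2k+5}n)}$ suffice (Theorem 13). The exponential dependence on $1/\varepsilon$ is necessary for $k\geq 3$.
- For each constant $\rho$ and large $k$, one needs $n^{k^{1-o(1)}}$ examples on $k$-IRC(DBA), over alphabets of size $O(k)$ (Theorem 14).
- For each constant $\rho$, one needs $2^{\Omega(n/\log^2 n)}$ examples on the class of all DBA languages over three letters. Every learner that uses polynomial data on this class sometimes returns at least $n$ states on a sample for which $O(\log^3 n)$ states suffice (Theorem 16).

The lower bounds use no complexity assumption, and they count examples regardless of their length. For instance, a counterexample-guided procedure that always proposes a smallest consistent DBA can need exponentially many rounds on 3-IRC(DBA), however the counterexamples are chosen. We do not claim that the learners in our upper bounds run in polynomial time.

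Samples that exclude all small hypotheses are known as certificates in query learning [11], and were studied for DFAs and families of DFAs in [6]. The closest lower bound for ω-automata that we know of concerns nondeterministic automata and rests on exponentially long examples [2]. That argument does not apply to DBAs, which can always be distinguished by short examples. Our proofs use the structure theory of history-deterministic co-Büchi automata [14, 1, 16] and techniques from the study of feedback vertex sets [15, 19]. We indicate these ingredients where they occur.

Section 2 fixes notation. Section 3 describes how many states small samples can enforce. We treat minimal learners in Section 4, almost minimal learners in Section 5, and the dependence on $k$ in Section 6. Section 7 concludes.

## 2 Preliminaries

A DBA $\mathcal A=(Q,\Sigma,\iota,\delta,F)$ has a total transition function and a set $F\subseteq Q\times\Sigma$ of accepting transitions. It accepts the words whose run uses $F$ infinitely often. The *flag* of a finite run is $1$ if the run uses $F$, and $0$ otherwise. We write $|\mathcal A|$ for the number of states and $|L|$ for the least size of a DBA for $L$. The alphabet is fixed in asymptotic statements unless stated otherwise.

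Let $u\sim_L v$ if $u^{-1}L=v^{-1}L$. By a *class* we mean a class of $\sim_L$. We assume that all states of a DBA for $L$ are reachable, so each of them belongs to a class. The *width* of such a DBA is the largest number of states in one class, and $k$-IRC(DBA) consists of the languages with a DBA of width at most $k$.

If two DBAs are inequivalent and their product has $N$ reachable states, then they differ on some $uv^\omega$ with $|u|,|v|\le N$. Indeed, the product has a simple cycle that is accepting in exactly one component. In particular, for any two classes we can fix a *separator*, an ultimately periodic word of size $O(|L|^2)$ that lies in exactly one of their two residual languages. We denote the set of separators by $E$.

A *sample* $S$ is a finite set of pairs $(u,v)\in\Sigma^*\times\Sigma^+$, representing the words $uv^\omega$ and labeled positive or negative without contradiction. Its *size* $|S|$ is the sum of the lengths $|uv|$. An *$L$-sample* is labeled according to $L$. We write $\mathrm{opt}(S)$ for the least size of a DBA consistent with $S$.

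A *learner* is any function from samples to DBAs. An $L$-sample is *characteristic* if the learner returns one and the same DBA for $L$ on all $L$-samples containing it. The learner *needs $s$ examples* for $L$ if no sample with fewer than $s$ examples is characteristic.

Let $g$ be nondecreasing with $g(m)\ge m$. A learner is *$g$-bounded* if on each $S$ it returns a consistent DBA of size at most $g(\mathrm{opt}(S))$. It is *$\rho$-minimal* if this holds for $g(m)=\rho m$, and *minimal* if $\rho=1$.

We use the following result.

▶ **Theorem 1** ([16])**.** *There is a passive learning algorithm that returns co-Büchi automata and has, for each co-Büchi language, a characteristic sample of size polynomial in the minimal history-deterministic co-Büchi automaton for that language.*

A DBA for $L$ is a deterministic co-Büchi automaton for the complement of $L$. Swapping labels therefore gives a map $S\mapsto L_S$ from samples to DBA languages such that $L_S=L$ for all $L$-samples containing a certain sample of size polynomial in $|L|$. This reduces our problem to the study of $\mathrm{opt}$.

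▶ **Lemma 2.**
1. *If $S$ is characteristic for $L$ and a $g$-bounded learner, then $g(\mathrm{opt}(S))\ge|L|$.*
2. *There is a $g$-bounded learner with the following property. Whenever an $L$-sample $S$ satisfies $g(\mathrm{opt}(S))\ge |L|$, the language $L$ has a characteristic sample of size $|S|+\mathrm{poly}(|L|)$.*

**Proof.** The first claim is immediate. For the second, on input $S'$ the learner tests whether $L_{S'}$ is consistent with $S'$ and $|L_{S'}|\le g(\mathrm{opt}(S'))$. If so, it returns the first minimal DBA for $L_{S'}$ in a fixed enumeration. Otherwise it returns a smallest consistent DBA. Since $\mathrm{opt}$ is monotone, the union of $S$ and the sample from Theorem 1 is characteristic. ◀

Taking one counterexample for each DBA with fewer than $n=|L|$ states shows that this learner learns every DBA language from data of size $2^{O(n\log n)}$.

## 3 States Enforced by Small Samples

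We first isolate the part of a DBA that polynomially many examples can enforce.

▶ **Definition 3.** *A* skeleton *of $L$ is a finite partial deterministic transition system $\mathcal H$ without initial state, with a surjective assignment of classes to its states, such that*

- *each $a$-transition leads from a class $[u]$ to $[ua]$, and*
- *$w\notin L$ iff $w=uw'$ for some $w'$ that has an infinite run from a state of class $[u]$.*

*Let $\mathrm{Safe}(p)$ be the set of finite words that have a run from $p$. The skeleton is* reduced *if every transition lies on a cycle and the following holds. Whenever $p\ne p'$ have the same class and $\mathrm{Safe}(p)\subseteq\mathrm{Safe}(p')$, the inclusion is strict and $p,p'$ lie in the same strongly connected component (SCC).*

Deleting the accepting transitions of a DBA for $L$ yields a skeleton. Conversely, a *completion* of a skeleton is a DBA obtained by choosing an initial state of class $[\varepsilon]$ and adding the missing transitions as accepting ones, respecting the classes. A completion accepts all words of $L$. It rejects a word outside $L$ if its run ever meets an infinite run of the skeleton on that word, but this need not happen.

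Reduced skeletons are the safe parts of the minimal history-deterministic co-Büchi automata for the complement of $L$. The reduction below follows Abu Radi and Kupferman [1], and the words $z_p$ correspond to the pointed pairs of [16]. We include the short proofs.

▶ **Lemma 4.** *Every skeleton can be reduced without increasing the number of states in any class. In a reduced skeleton with $h$ states, each state $p$ has a loop $z_p$ of length $O(h^3)$ such that every run on $z_p$ from the class of $p$ ends in $p$.*

**Proof.** Repeat the following steps. Delete the transitions that lie on no cycle. Merge all states that have the same class and the same safe language. If $\mathrm{Safe}(p)\subseteq\mathrm{Safe}(p')$ for states of one class in different SCCs, delete the SCC of $p$. The last step is sound because each deleted state $p\cdot u$ can be replaced by $p'\cdot u$. The process ends with a reduced skeleton.

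For the second claim, choose $p^*$ with a maximal safe language among the states that share the class and the SCC of $p$. Since the skeleton is reduced, $\mathrm{Safe}(p^*)\not\subseteq\mathrm{Safe}(p')$ for all other states $p'$ of this class. A witness of length at most $h^2$ exists in each case.

Start one run in each state of the class. Lead the run from $p$ to $p^*$. If another state $p'$ is still occupied, append the witness for $p'$, which decreases the number of occupied states. After at most $h$ repetitions only one state is occupied, and we lead it back to $p$. ◀

▶ **Lemma 5.** *For each $h$ and each alphabet $\Gamma$ of size $m$, there is a word $W\in\Gamma^*$ of length polynomial in $h$ and $m$ with the following property. In every complete deterministic transition system with at most $h$ states, each run on $W$ has a state from which it reads every letter of $\Gamma$.*

**Proof.** Choose $W$ uniformly of length $ht$. For a fixed system and start state, we can generate $W$ by giving each state its own random sequence of letters and reading the next one at each visit. Some state is left at least $t$ times, so the failure probability is at most $hm\,e^{-t/m}$. There are at most $h^{hm+1}$ systems with a start state, so a polynomial $t$ suffices for a union bound. ◀

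▶ **Theorem 6.** *Let $\mathcal H$ be a skeleton of $L$ with $h$ states.*
1. *If $\mathcal H$ is reduced, then $h\le|L|$, and some $L$-sample $S$ of size polynomial in $|L|$ has $\mathrm{opt}(S)\ge h$.*
2. *Every $L$-sample $S$ with $s\ge1$ examples has $\mathrm{opt}(S)\le h^2(1+2\ln(sh^2))$.*

**Proof.** *First claim.* A state without transitions is alone in its class, and we call it isolated. In every SCC $C$ that has a transition, fix a state $o$ and a shortest word $r_C$ in its class. For $p\in C$, let $u_p$ be $z_o$ followed by a shortest path from $o$ to $p$. Let $X_p$ consist of the following words of length $O(h^2)$ leading from $p$ to $o$:

- one arbitrary nonempty word, and
- a word $x_{p,p'}\notin\mathrm{Safe}(p')$ for each $p'$ in the class of $p$ with $\mathrm{Safe}(p)\not\subseteq\mathrm{Safe}(p')$.

Apply Lemma 5 to the alphabet of blocks $u_px$ with $p\in C$ and $x\in X_p$. Spelling out the result gives a loop $W_C$ on $o$.

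Let $Y$ contain all prefixes of the words $r_CW_C^{2h}$ and a shortest word of each class. Let $V$ contain all infixes of the words $W_C^{2h}$. The $L$-sample $S$ consists of all words
$$ye\quad\text{and}\quad y(vv')^\omega\qquad (y\in Y,\ e\in E,\ v,v'\in V,\ vv'\neq\varepsilon).$$
Its size is polynomial in $h+|L|$.

Suppose that $\mathcal A$ is consistent with $S$ and $|\mathcal A|<h$. Since $\mathcal A$ rejects $r_CW_C^\omega$, it reaches after some $r_CW_C^i$ a cycle labeled $W_C^j$ with flag $0$, where $j\ge1$ and $i+j\le h$. By Lemma 5, there is a state $q_C$ from which this cycle reads every block. Define $\mu(p)=\delta(q_C,u_p)$ for $p\in C$. For isolated $p$, let $\mu(p)$ be the state reached by the chosen shortest word of its class. In both cases, $\mu(p)$ is reached by a word $y_p\in Y$ in the class of $p$. We obtain a contradiction by showing that $\mu$ is injective.

Assume $\mu(p)=\mu(p')$ with $p\neq p'$. The examples $y_pe$ and $y_{p'}e$ show that $p$ and $p'$ have the same class. Hence neither is isolated, and by symmetry we can assume that $x_{p,p'}$ is defined. The cycle for the SCC of $p$ has a rotation $v\in V$ that starts with $x_{p,p'}$ and loops on $\mu(p)$ in $\mathcal A$ and on $p$ in $\mathcal H$. Likewise, the cycle for the SCC of $p'$ has a rotation $v'\in V$ that ends with $u_{p'}$ and loops on $\mu(p')$ and on $p'$.

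Thus $\mathcal A$ rejects $y_p(vv')^\omega$. But this word contains $u_{p'}x_{p,p'}$ infinitely often, each time starting in a class from which $\mathcal H$ has no run on it. So it is a positive example, which is a contradiction. Hence $\mathrm{opt}(S)\ge h$, and in particular $h\le|L|$.

*Second claim.* We add the missing transitions at random, in the spirit of [12], and use a counter to keep successive choices independent. For each $i\in\mathbb Z_T$ and each class $c$, pick a state $\gamma(i,c)$ of class $c$ uniformly and independently. The DBA has states $(p,i)$ and starts in class $[\varepsilon]$. It follows $\mathcal H$ whenever possible. Otherwise it takes an accepting transition to $(\gamma(i+1,c),i+1)$, where $c$ is the new class. It accepts all words of $L$.

Let $uw'$ be a negative example with an infinite run $\pi$ of $\mathcal H$ on $w'$ from class $[u]$. Fix a state $(p,i)$ with $p$ of class $[u]$, and consider the run on $w'$ from there. Its first $T$ accepting transitions use different counter values. So each of them joins $\pi$ with probability at least $1/h$, conditioned on the run so far. Summing over $(p,i)$, the example is accepted with probability at most $hTe^{-T/h}$.

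Let $T=hx$ with $x=\lfloor2\ln(sh^2)\rfloor+1$. Some example is misclassified with probability at most $sh^2xe^{-x}\le sh^2e^{-x/2}<1$. So there is a consistent DBA with $h^2x$ states. ◀

## 4 Minimal Learners

For width at most two, the skeleton accounts for all states of a minimal DBA.

▶ **Lemma 7.** *Every $L\in 2$-IRC(DBA) has an $L$-sample $S$ of size polynomial in $|L|$ with $\mathrm{opt}(S)=|L|$.*

**Proof.** By Lemma 4, $L$ has a reduced skeleton with at most two states per class. If $p$ lacks an $a$-transition and the other state $p'$ of its class has one, send $p$ to $p'\cdot a$. Complete the remaining transitions arbitrarily. Once an infinite run of the skeleton has begun, this completion joins it at its next accepting transition. So the completion accepts $L$, and Theorem 6(1) applies. ◀

### High-Level Description of the Lower Bound

For width three we construct a language whose skeleton is a ring of $T$ gadgets, each passing one bit to the next. After an accepting transition, a completion may not know the correct bit and has to guess it. One correct guess suffices to recover, so a completion errs only on words that contradict its guesses in all $T$ gadgets. Each example therefore refutes at most one of $2^T$ completions. All of them have to be refuted, because every correct DBA needs an additional state.

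### Formal Description of the Languages

Let $\Sigma=\{0,1\}$ and $T\ge2$. Divide an ω-word into *rounds*, each consisting of $T$ *blocks* of three letters followed by one *end letter*. A block $xyz$ *expects* the bit $x\oplus z$ and *delivers* the bit $y\wedge z$. A *mismatch* occurs if the bit delivered by a block differs from the bit expected by the next block, which may be in the next round. Let $L_T$ consist of the words that have an end letter $1$ or infinitely many mismatches.

The prefixes containing an end letter $1$ form a class $\top$ with residual $\Sigma^\omega$. The class of any other prefix is given by its length $i$ modulo $3T+1$. These classes are distinct, because $0^{3T-i}10^\omega$ lies in the residual for $i$ and in no other residual except that of $\top$, and $0^\omega$ lies only in that of $\top$.

The skeleton $\mathcal H_T$ has an isolated state $\top$ and the following transitions, for $1\le j\le T$ and bits $b,x,y$:
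$$\begin{array}{lll}
(j,0,b)\xrightarrow{x}(j,1,b\oplus x), & (j,1,1)\xrightarrow{y}(j,2,y), & (j,1,0)\xrightarrow{y}(j,2,*),\\[2pt]
(j,2,b)\xrightarrow{1}(j+1,0,b), & (j,2,*)\xrightarrow{0}(j+1,0,0), & (T+1,0,b)\xrightarrow{0}(1,0,b).
\end{array}$$
A block has a run from $(j,0,b)$ iff it expects $b$, and this run ends in $(j+1,0,b')$ for the delivered bit $b'$. So $\mathcal H_T$ is a skeleton of $L_T$ with $7T+3$ states. It is reduced: the states other than $\top$ form one SCC $C$, and any two states of one class are distinguished by $0^4$ or $10^4$.

For $\gamma\in\{0,1\}^T$, let $\mathcal A_\gamma$ be the completion with initial state $(1,0,0)$, loops on $\top$, and the accepting transitions
$$(j,2,b)\xrightarrow{0}(j+1,0,0),\qquad (j,2,*)\xrightarrow{1}(j+1,0,\gamma_j),\qquad (T+1,0,b)\xrightarrow{1}\top .$$
After the $j$-th block of a round, $\mathcal A_\gamma$ holds the delivered bit or the bit $\gamma_j$, unless it is in $\top$.

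▶ **Lemma 8.** *Every $L_T$-sample $S$ with fewer than $2^T$ examples has $\mathrm{opt}(S)\le 7T+3$.*

**Proof.** Suppose that $\mathcal A_\gamma$ misclassifies $w$. Then $w\notin L_T$ and $w$ is accepted. After the last mismatch, $\mathcal A_\gamma$ never holds the delivered bit at the end of a block, since otherwise it would use no further accepting transition. So for every $j$, the $j$-th block of all sufficiently late rounds delivers $1-\gamma_j$. Hence $w$ determines $\gamma$, and some $\mathcal A_\gamma$ is consistent with $S$. ◀

▶ **Lemma 9.** *$L_T\in3$-IRC(DBA) and $7T+4\le|L_T|\le7T+5$.*

**Proof.** Add two states to any $\mathcal A_\gamma$, and replace the $1$-transition of $(1,2,*)$ by the accepting transitions
$$(1,2,*)\xrightarrow{1}(2,0,?)\xrightarrow{x}(2,1,?)\xrightarrow{y}(2,2,y).$$
The new DBA still accepts all words of $L_T$. On a word outside $L_T$, it holds the delivered bit after the first or the second block of every round, so it rejects. It has $7T+5$ states and width three.

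Now let $\mathcal A$ be any DBA for $L_T$. Consider the product of $C$ and $\mathcal A$ on pairs of states of equal class, and let $P$ be a bottom SCC of this product. Every state of $C$ occurs in $P$. No transition of $P$ is accepting in $\mathcal A$, since a cycle through it would give an accepted word with an infinite run in $\mathcal H_T$.

Suppose that $(p,q),(p',q)\in P$ with $p\ne p'$. By symmetry there is some $x\in\mathrm{Safe}(p)\setminus\mathrm{Safe}(p')$. Take a loop $v$ on $(p,q)$ that starts with $x$, and a loop $v'$ on $(p',q)$ that starts with $z_{p'}$. Then $(v'v)^\omega$ is rejected from $q$. This is impossible, because $v'v$ has no run in $\mathcal H_T$ from the class of $q$.

So if $|\mathcal A|\le7T+3$, then $P$ is a bijection between $C$ and the states of $\mathcal A$ outside the class $\top$. We identify these states, so that $\mathcal A$ contains the transitions of $\mathcal H_T$ as non-accepting transitions. The $1$-transition of $(j,2,*)$ leads to $(j+1,0,\gamma_j)$ for some bit $\gamma_j$. Put $\gamma_0=\gamma_T$.

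From $(1,0,\gamma_T)$, read forever rounds with blocks $\gamma_{j-1}y_j1$ and end letter $0$. Neither the states nor the flags of this run depend on the bits $y_j$. But $y_j=\gamma_j$ gives a mismatch at every block, whereas $y_j=1-\gamma_j$ gives none. So $\mathcal A$ misclassifies one of these two words. ◀

We can now locate the threshold for minimal learners.

▶ **Theorem 10.**
1. *Some minimal learner learns 2-IRC(DBA) from polynomial data and, for each fixed $k$, every $L\in k$-IRC(DBA) from data of size $2^{O(|L|)}$.*
2. *Every minimal learner needs $2^T\ge2^{(|L_T|-5)/7}$ examples for the language $L_T\in3$-IRC(DBA).*

**Proof.** The second claim follows from Lemmas 2, 8 and 9, and the case $k\leq2$ of the first claim from Lemmas 2 and 7.

For general $k$ we argue as in conformance testing [7]. Let $n=|L|$, and let $S$ contain all $ue$ with $|u|\le n$ and $e\in E$, and all $uv^\omega$ with $|u|,|v|\le kn$. Suppose that $\mathcal A$ is consistent with $S$ and $|\mathcal A|<n$. For each reachable state $q$, choose a shortest word $u_q$ reaching it. The separators ensure $u_qa\sim_L u_{\delta(q,a)}$. By induction, all words reaching $q$ are equivalent to $u_q$.

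So the product of $\mathcal A$ with a DBA of width at most $k$ for $L$ has at most $kn$ reachable states. The remaining examples then force $L(\mathcal A)=L$, contradicting $|\mathcal A|<n$. Thus $\mathrm{opt}(S)=n$, and Lemma 2 applies. ◀

The lower bound extends to larger alphabets by treating additional letters like $0$.

## 5 Almost Minimal Learners

The automata $\mathcal A_\gamma$ can be repaired by adding two states. We now show that something similar holds for every language of bounded width: each DBA that is consistent with a suitable sample of quasi-polynomial size can be repaired with few additional states.

### High-Level Description of the Idea

We fix polynomially many words, called hops, such that every nonempty finite word behaves like a single hop in the target automaton. The sample contains all ultimately periodic words built from few hops. A consistent DBA $\mathcal A$ can then only err on words that need many hops. From this we obtain a ranking that certifies the correctness of $\mathcal A$ except at a small set of states.

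While it is in that set, the repaired automaton simulates $\mathcal A$ on a short sequence of hops that behaves like the actual input. It cannot store the state where this sequence began, as that could multiply its size by $n$. Instead it stores rounded bounds on the ranks at that state, for which there are only polylogarithmically many possibilities.

### Rankings

The ranking comes from a region-growing argument in the style of [15, 19].

▶ **Lemma 11.** *Let $G$ be a directed graph with $N$ vertices and edge weights in $\{0,1\}$. Let $K,\ell,s$ be positive integers with $s\ge\ell\ge\log_2N$. Suppose that every closed walk with at most $(2s+1)K$ edges has weight $0$. Then there are a map $\varphi$ from vertices to $\{0,\dots,N-1\}$ and a set $Z$ of at most $\ell^2N/s$ vertices with the following property. For every walk with at most $K$ edges from $u$ to $v\notin Z$, we have $\varphi(v)\le\varphi(u)$, and the inequality is strict if the walk has positive weight.*

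**Proof.** Call a walk *short* if it has at most $K$ edges. Walks and distances always refer to the whole graph. We refine an ordered partition of the vertices, starting with a single part.

Suppose that a part $U$ contains vertices $u,v$ with a short walk of positive weight from $u$ to $v$. Define
$$X_i=\{w\in U\mid \mathrm{dist}(v,w)\le iK\},\qquad X'_i=\{w\in U\mid \mathrm{dist}(w,u)\le iK\}.$$
By assumption $X_s$ and $X'_s$ are disjoint, so one of them has at most $|U|/2$ elements. Let $\eta=\ell/s$, so that $(1+\eta)^s\ge2^\ell\ge N$.

- If $|X_s|\le|U|/2$, pick $i<s$ with $|X_{i+1}|\le(1+\eta)|X_i|$. Split $U$ into the lower part $X_i$ and the upper part $U\setminus X_i$, and add $X_{i+1}\setminus X_i$ to $Z$.
- Otherwise, pick $i<s$ with $|X'_{i+1}|\le(1+\eta)|X'_i|$. Split $U$ into the lower part $U\setminus X'_{i+1}$ and the upper part $X'_{i+1}$, and add $X'_{i+1}\setminus X'_i$ to $Z$.

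In both cases, every short walk from the lower to the upper part ends in $Z$. We pay for the added vertices by charging $\eta$ to each vertex of $X_i$ or of $X'_{i+1}$, respectively. A vertex is charged only when its part shrinks by at least half, so $|Z|\le\eta\ell N$. When no split is possible any more, let $\varphi$ number the parts from lowest to highest. ◀

### The Repaired Automaton

▶ **Lemma 12.** *Fix $k$. For every $L\in k$-IRC(DBA) with $n=|L|\ge2$ and every $0<\varepsilon\le1$, there is an $L$-sample $S$ of size $2^{O(\varepsilon^{-1}\log^{2k+5}n)}$ with $n\le(1+\varepsilon)\,\mathrm{opt}(S)$.*

**Proof.** Let $\mathcal B$ be a DBA for $L$ of width at most $k$. List its states of class $c$ as $b^c_1,\dots,b^c_k$, with repetitions if necessary. Put
$$\ell=\lceil\log_2(2kn)\rceil,\qquad K=2k\ell+1,\qquad D=(2s+1)K,$$
where $s\ge\ell$ is chosen at the end.

**Step 1: The sample.** The *profile* of $x\in\Sigma^+$ at a class $c$ lists the last states and the flags of the runs of $\mathcal B$ on $x$ from $b^c_1,\dots,b_k^c$. The length-lexicographically least nonempty word with the same profile is a *hop at $c$*. We denote it by $\langle x\rangle$ when $c$ is clear from the context.

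There are at most $n(2k)^k$ profiles at $c$, and the profile of $xa$ is determined by $a$ and the profile of $x$. So hops have length at most $n(2k)^k$. Let $S$ contain all words $ue$ and $uv^\omega$, where $e\in E$ and each of $u,v$ is a concatenation of at most $D$ hops. Then $|S|=2^{O(D\log n)}$.

Let $\mathcal A$ be consistent with $S$, with $m=|\mathcal A|<n$. It suffices to construct a DBA $\mathcal A'$ for $L$ with at most $(1+\varepsilon)m$ states.

**Step 2: The ranking.** In a sequence of hops, we always take each hop at the class reached so far. Let $d(q)$ be the least number of hops leading $\mathcal A$ from its initial state to $q$, possibly infinite. If $d(q)\le D$, then by the examples $ue$ all sequences of at most $D$ hops that reach $q$ have the same class $c(q)$.

Define a graph $G$ with vertices $(q,b,\tau)$, where $d(q)\le D$, $b$ is a state of $\mathcal B$ of class $c(q)$, and $\tau\in\{1,2\}$. Suppose that $d(q)<D$ and that a hop at $c(q)$ leads from $q$ to $q'$ with flag $\alpha$, and from $b$ to $b'$ with flag $\beta$. Then $G$ has

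- an edge $(q,b,1)\to(q',b',1)$ of weight $\alpha$ if $\beta=0$, and
- an edge $(q,b,2)\to(q',b',2)$ of weight $\beta$ if $\alpha=0$.

A closed walk of positive weight with at most $D$ edges would yield an example $uv^\omega$ of $S$ on which $\mathcal A$ and $\mathcal B$ disagree. So Lemma 11 provides $\varphi$ with values below $2^\ell$, and $Z$ with $|Z|\le2k\ell^2m/s$.

Choose $\theta\in\{K,2K,\dots,sK\}$ such that at most $m/s$ states satisfy $\theta<d(q)\le\theta+K$. Call $q$ *near* if $d(q)\le\theta$. Every class has a near state, as it is reached by at most one hop. Call a near state *good* if it occurs in no vertex of $Z$. Among the states with $d(q)\le\theta+K$, at most $(2k\ell^2+1)m/s$ are not good.

**Step 3: Summaries.** A *history* consists of a near state $q_0$ and a sequence of $j\le K$ hops starting at $c=c(q_0)$. Its *summary* is
$$\sigma=(j,\ q,\alpha,\ b_1,\beta_1,\dots,b_k,\beta_k).$$
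Here $q$ and $\alpha$ are the last state and the flag of the run of $\mathcal A$ from $q_0$, and $b_i$ and $\beta_i$ are those of the run of $\mathcal B$ from $b_i^c$. We call $j$ the *length* of $\sigma$. If $j<K$, appending a hop $x$ gives a summary $\sigma x$ that depends only on $\sigma$ and $x$.

Let $\Lambda_{i,\tau}(\sigma)$ be the minimum of $\varphi(q_0,b_i^{c(q_0)},\tau)$ over all histories with summary $\sigma$. This defines a vector $\Lambda(\sigma)$ with $2k$ entries, and $\Lambda(\sigma x)\le\Lambda(\sigma)$ holds entrywise. If $q$ is good, then
$$\begin{aligned}\beta_i=0&\ \Longrightarrow\ \varphi(q,b_i,1)+\alpha\le\Lambda_{i,1}(\sigma),\\ \alpha=0&\ \Longrightarrow\ \varphi(q,b_i,2)+\beta_i\le\Lambda_{i,2}(\sigma).\end{aligned}\tag{1}$$
Indeed, in each case a history attaining the minimum gives a walk in $G$ that has at most $K$ edges and ends outside $Z$.

**Step 4: The automaton.** For $0\le\lambda\le t<2^\ell$, *trimming $t$ against $\lambda$* means clearing the lowest 1-bit of $t$ as long as there is one and the result is at least $\lambda$. (This is the basic operation of binary indexed trees [9].) The outcome is $0$, or it is the least multiple of $2^i$ that is at least $\lambda$, for some $i<\ell$. So there are at most $\ell+1$ outcomes for each $\lambda$.

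The states of $\mathcal A'$ are pairs $(\sigma,\psi)$ of a summary and a vector $\psi\ge\Lambda(\sigma)$. For a near state $q$, let $\hat q=(\sigma,\Lambda(\sigma))$, where $\sigma$ is the summary of the empty history from $q$. The initial state is $\hat\iota$, and we keep only the reachable states.

On reading $a$ in $(\sigma,\psi)$, the automaton first computes a summary $\sigma^+$:

- If $\sigma=\sigma'x$ for some hop $x$ and some summary $\sigma'$ with $\Lambda(\sigma')\le\psi$, it takes the first such pair and sets $\sigma^+=\sigma'\langle xa\rangle$.
- Otherwise, it sets $\sigma^+=\sigma\langle a\rangle$.

In both cases, $\sigma^+$ extends by one hop a summary whose vector $\Lambda$ is at most $\psi$. In particular $\Lambda(\sigma^+)\le\psi$. Let $q,\alpha,\beta_i$ be the entries of $\sigma^+$. The automaton applies the first matching rule.

- **(a)** If all $\beta_i$ are $1$, it takes an accepting transition to $\hat p$ for a near state $p$ of class $c(q)$.
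- **(b)** If $q$ is good, it moves to $\hat q$, and the transition is accepting iff $\alpha=1$.
- **(c)** Otherwise, it trims $\psi$ entrywise against $\Lambda(\sigma^+)$, obtaining $\psi^+$, and takes a non-accepting transition to $(\sigma^+,\psi^+)$.

A *phase* begins in a state $\hat q$ and ends with rule (a) or (b). We have to check that no summary exceeds length $K$. If rule (c) leaves $\psi$ unchanged, then the first case for $\sigma^+$ applies to the next letter, and the length is preserved. So the length grows only at the first letter of a phase and directly after a change of $\psi$. Each change clears at least one of at most $2k\ell$ bits. Hence the length is at most $2k\ell+1=K$, and $\mathcal A'$ is well defined.

**Step 5: Correctness.** Consider a phase that starts in $\hat q_0$, and let $c=c(q_0)$. Replacing a word by its hop preserves the profile. So, by induction, the entries $b_i,\beta_i$ of the current summary describe the run of $\mathcal B$ from $b_i^c$ on the word actually read in the phase. In particular, $\mathcal A'$ always tracks the class of the input correctly. Moreover, $\psi$ never increases during the phase, so $\psi_{i,\tau}\le\varphi(q_0,b_i^c,\tau)$.

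Suppose that the phase ends in $\hat q$ with a transition of flag $\alpha$. Let $b_0$ be any state of $\mathcal B$ of class $c$, and let its run on the word of the phase end in $b$ with flag $\beta$. Then
$$\begin{aligned}\beta=0&\ \Longrightarrow\ \varphi(q,b,1)+\alpha\le\varphi(q_0,b_0,1),\\ \alpha=0&\ \Longrightarrow\ \varphi(q,b,2)+\beta\le\varphi(q_0,b_0,2).\end{aligned}\tag{2}$$
For rule (a) both implications are vacuous, and for rule (b) they follow from (1).

If an input has infinitely many phases, we apply (2) along the run of $\mathcal B$. If $\mathcal B$ rejects, the first implication shows that only finitely many phases have $\alpha=1$, so $\mathcal A'$ rejects. If $\mathcal A'$ rejects, the second implication shows that $\mathcal B$ rejects.

If some phase never ends, then $\mathcal A'$ rejects. As rule (a) never applies in that phase, the run from some $b_i^c$ on the remaining input has no accepting transition, so the input is not in $L$. Thus $L(\mathcal A')=L$.

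**Step 6: Size.** There are at most $m$ states $\hat q$. Every other state is created by rule (c), so its summary contains a state $q$ with $d(q)\le\theta+K$ that is not good. For each such $q$ there are at most $2K(2k)^k$ summaries of positive length, and for each summary at most $(\ell+1)^{2k}$ trimmed vectors. Therefore
$$|\mathcal A'|\le m+\frac{(2k\ell^2+1)m}{s}\cdot2K(2k)^k(\ell+1)^{2k}.$$
This is at most $(1+\varepsilon)m$ for a suitable $s=O(\varepsilon^{-1}\ell^{2k+3})$. Then $D=O(\varepsilon^{-1}\ell^{2k+4})$, which gives the claimed size of $S$. ◀

Together with Lemma 2, this yields the main result of this section.

▶ **Theorem 13.** *For every $0<\varepsilon\le1$ there is a $(1+\varepsilon)$-minimal learner that, for each fixed $k$, learns every $L\in k$-IRC(DBA) with $n=|L|\geq 2$ from data of size $2^{O(\varepsilon^{-1}\log^{2k+5}n)}$.*

The exponential dependence on $1/\varepsilon$ cannot be avoided for $k\ge3$. By Lemmas 8 and 9, every $(1+\varepsilon)$-minimal learner needs $2^T$ examples for $L_T$ whenever $\varepsilon(7T+3)<1$.

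## 6 Dependence on the Width

In [4, Theorem 15], the degree of the polynomial depends on $k$. For learners that stay within a constant factor of the optimum, an almost linear dependence is unavoidable. To show this, we replace the ring of Section 4 by a graph whose cycles are all long but cannot be hit by few vertices. Such graphs arise from expanders, as in the example of Alon and Seymour (see [19]).

▶ **Theorem 14.** *Let $\rho\ge1$ and $\xi>0$, and let $k$ be sufficiently large. Over an alphabet with at most $3k+1$ letters, there are languages $L\in k$-IRC(DBA) of arbitrarily large size for which every $\rho$-minimal learner needs $|L|^{k^{1-\xi}}$ examples.*

**Proof.** *The graph.* By [17], for infinitely many $N$ there is a connected 6-regular graph on $N$ vertices with girth $\Omega(\log N)$ in which every set $X$ of at most $N/2$ vertices has $\Omega(|X|)$ boundary edges. Orient it along an Euler tour.

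Let $Z$ meet all directed cycles, with $|Z|\le N/2$. Let $X$ be the first $\lfloor N/2\rfloor$ vertices in a topological order of the remaining graph. Half of the boundary edges of $X$ enter $X$, and they all start in $Z$. Hence $|Z|=\Omega(N)$.

All in- and out-degrees are three, so by König's theorem we can label the edges with $1,2,3$ such that each label acts as a permutation. Replace each vertex by a path of $\ell$ vertices, along which all three labels advance. The resulting graph is strongly connected, has a vertex set $V$ of size $\ell N$, and its labels still act as permutations. For an absolute constant $\kappa>0$, its cycles have length at least $\kappa\ell\ln N$, and every set meeting all cycles has at least $\kappa N$ vertices.

*The language.* Let $r\ge4$, let $p>r$ be prime, and let $\mathcal P$ be the set of polynomials of degree less than $r$ over $\mathbb F_p$. The letters are $\#$ and the triples $(d,i,P)\in\{1,2,3\}\times\mathbb F_p\times\mathcal P$. A sequence of letters $(d_t,i_t,P_t)$ describes a walk $v_0,v_1,\dots$ from a fixed vertex $v_0$. It has a *defect* at time $t$ if $i_{t+2}\ne P_t(i_{t+1})$.

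A word without $\#$ is in $L$ iff it has infinitely many defects. A word with $\#$ is in $L$ iff its first $\#$ is read at the vertex $v_0$. Since the labels act as permutations, prefixes without $\#$ that end at different vertices are inequivalent.

A DBA for $L$ has two sinks for handling $\#$, and states $(v,e,P)\in V\times\mathbb F_p\times\mathcal P$. On $(d,i,P')$ it moves to $(v\cdot d,P(i),P')$, and the transition is accepting iff $i\ne e$. Its width is at most $p^{r+1}$.

*Small consistent automata.* For $\gamma:V\to\mathbb F_p$, let $\mathcal C_\gamma$ have the two sinks and states $(v,e,e')\in V\times\mathbb F_p^2$. On $(d,i,P)$ with $i=e$, it takes a non-accepting transition to $(v\cdot d,e',P(e'))$. If $i\ne e$, it takes an accepting transition to $(v\cdot d,\gamma(v),P(\gamma(v)))$.

If the transition at time $t+1$ is non-accepting, then the one at time $t+2$ is accepting iff there is a defect at time $t$. So $\mathcal C_\gamma$ can only err by accepting a word that has no $\#$ and no defect from some time $t_0$ on. In that case all transitions after time $t_0$ are accepting, and hence $\gamma(v_t)\ne i_{t+1}$ for all $t>t_0$.

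The walk visits at least $\kappa\ell\ln N$ distinct vertices after $t_0$. So for uniformly random $\gamma$, a fixed word is misclassified with probability at most $N^{-\kappa\ell/p}$. Every $L$-sample with fewer than $N^{\kappa\ell/p}$ examples therefore satisfies $\mathrm{opt}(S)\le 2p^2\ell N$.

*The size of $L$.* Let $M=(p/r)^r/2$. We claim that $|L|\ge\kappa MN$. In a DBA for $L$, the states reached at different vertices are distinct. So it suffices to show that every cycle of the graph contains a vertex with at least $M$ states.

Suppose that some cycle does not. Walk to it and follow it forever, which fixes the labels $d_t$. Inductively, assume that the state $q_t$, the value $i_t$ and a set $U_t\subseteq\mathbb F_p$ of size $r$ are given, where the first value and the first set are arbitrary. There is a set $\mathcal P_t$ of more than $p^r/(2M)=r^r$ polynomials $P$ for which the transitions from $q_t$ on $(d_t,i_t,P)$ have the same target $q_{t+1}$ and the same flag. Polynomials in $\mathcal P$ are determined by their values on $U_t$. So those in $\mathcal P_t$ take more than $r$ different values at some point $i_{t+1}\in U_t$. Let $U_{t+1}$ consist of $r$ of these values.

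Since $i_{t+2}\in U_{t+1}$, we can choose each $P_t\in\mathcal P_t$ either to cause or to avoid a defect at time $t$. The states and flags of the run do not depend on these choices, which is a contradiction.

*Parameters.* Fix $r$ with $(r-3)/(r+1)>1-\xi$. Choose a prime $p$ between $k^{1/(r+1)}/2$ and $k^{1/(r+1)}$, and let $\ell=\lfloor\kappa M/(3\rho p^2)\rfloor$. Then $L\in k$-IRC(DBA) and $\rho\cdot2p^2\ell N<|L|$. For large $N$ we also have $|L|\le k\ell N+2\le N^2$. By Lemma 2, a $\rho$-minimal learner needs $N^{\kappa\ell/p}\ge|L|^{\kappa\ell/(2p)}$ examples. For fixed $r$ and $\rho$, the last exponent is $\Omega(p^{r-3})$, which exceeds $k^{1-\xi}$ for large $k$. ◀

Finally, we drop the bound on the width. We use a variant of the example by which Kuperberg and Skrzypczak [14] separated history-deterministic from deterministic co-Büchi automata. The exponential gap is due to them, and we give a proof for this variant.

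For $h\ge2$, consider the partial transition system on $\mathbb Z_h$ over $\{a,b,c\}$ in which $a$ adds one, $b$ swaps $0$ and $1$, and $c$ is undefined at $0$ and fixes all other states. Let $R_h$ consist of the words none of whose suffixes has an infinite run. This language has a single class, and the system is a skeleton for it.

▶ **Lemma 15.** *A language with a skeleton of $h$ states has size at most $2^h$. Moreover, $|R_h|\ge\frac12\binom h{\lfloor h/2\rfloor}$.*

**Proof.** For the upper bound, use the subset construction, starting with the states of class $[\varepsilon]$. Whenever the set becomes empty, take an accepting transition to the set of all states of the current class.

For the lower bound, let $r=\lfloor h/2\rfloor$, and suppose that $\mathcal A$ accepts $R_h$ with $2|\mathcal A|<\binom hr$. The word $y_p=a^{h-p}ca^p$ is undefined at $p$ and fixes all other states. Start with $q_0=\iota$ and any $r$-element set $U_0\subseteq\mathbb Z_h$.

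The letters $a,b$ generate all permutations. So, given $q_i$ and $U_i$, there are $x_i,x_i'\in\{a,b\}^*$ with $U_ix_i\ne U_ix'_i$ whose runs from $q_i$ have the same last state and the same flag. Let $p_i$ be the last state of a longest run of the skeleton on a suffix of $x_0y_{p_0}\cdots y_{p_{i-1}}x_i$. Put $q_{i+1}=\delta(q_i,x_iy_{p_i})$, and choose an $r$-element set
$$U_{i+1}\subseteq(U_ix_i\cup U_ix_i')\setminus\{p_i\}.$$

The word $x_0y_{p_0}x_1y_{p_1}\cdots$ is in $R_h$, because each stage ends an oldest run. By König's lemma, there are states $u_i\in U_i$ with $u_{i+1}\in\{u_ix_i,u_ix'_i\}$ for all $i$. Replacing $x_i$ by $x_i'$ where necessary thus gives a word outside $R_h$. But $\mathcal A$ classifies both words in the same way, which is a contradiction. ◀

▶ **Theorem 16.** *Let $n=|R_h|$.*
1. *For constants $\rho,d\ge1$, every $\rho$-minimal learner needs $2^{\Omega(n/\log^2n)}$ examples for $R_h$, and every $m^d$-bounded learner needs $2^{\Omega(n^{1/d}/\log^2n)}$ examples.*
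2. *If a learner learns all $R_h$ from polynomial data, then for each $h$ it returns at least $n$ states on some sample $S$ with $\mathrm{opt}(S)=O(\log^3n)$. In particular, it is not $2^{o(m^{1/3})}$-bounded.*
3. *Some $2^m$-bounded learner learns all DBA languages from polynomial data.*

**Proof.** Lemma 15 gives $h=\Theta(\log n)$. By Theorem 6(2), an $R_h$-sample with at most $s\ge2$ examples has $\mathrm{opt}(S)=O(\log^2n\cdot\log(s\log n))$. With Lemma 2(1), this proves the first two claims.

For the third, let $L$ be a DBA language and take a reduced skeleton of it. Theorem 6(1) and Lemma 15 give an $L$-sample $S$ of polynomial size with $|L|\le2^{\mathrm{opt}(S)}$, and Lemma 2(2) applies. ◀

## 7 Conclusion

We have shown that polynomial data and smallest consistent outputs, which are compatible for DFAs, are in conflict for DBAs. On the classes $k$-IRC(DBA) of [4], the conflict begins exactly at $k=3$. For fixed $k$, the exponential cost comes from insisting on the exact optimum, since a factor $1+\varepsilon$ reduces it to quasi-polynomial. For unrestricted $k$, not even outputs of size polynomial in the optimum allow polynomial data.

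It remains open whether the bound of Theorem 13 can be made polynomial for fixed $k$ and $\varepsilon$. By Theorem 14, the degree would have to be at least $k^{1-o(1)}$ over alphabets of size $O(k)$. We have also not answered the question from [4] whether all DBA languages can be learned, with DBAs as output, in polynomial time from polynomial data. Theorem 16 does constrain every such learner: on some samples, it must return at least $n$ states although $O(\log^3 n)$ states would fit the examples.
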